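\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\sq}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\p}{P}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\title{\large\bfseries Decoding CTC outputs by word probability\\ when splices are unlikely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained by Connectionist Temporal Classification (CTC) gives a word the total probability of all its paths. We ask when this sum can be maximized over the words matching a regular expression. Call a word \emph{firm} if omitting or doubling any $\Delta$ consecutive characters multiplies its probability by at most $C(1+\Delta)^{-c}$. Fix $c>1/2$, $C$ and $\varepsilon$. We prove that at each position the alignments of a firm word concentrate in a window of constant width. Suppose that the most likely matching word is firm and that at most $M$ matching words reach $1-\varepsilon$ times its probability. Then one pass over $T$ positions finds it exactly, however small its probability is. This takes $O(MT^2)$ operations for a fixed expression, and it stays polynomial if the expression and the alphabet belong to the input. Without any bound on near ties, a second polynomial-time decoder loses at most a factor $e^{\varepsilon}$ per edit against every firm matching word. The exponent $1/2$ is sharp for exact decoding over input alphabets: for $0<c<1/2$ and suitable $C$ and $\varepsilon$, the problem is NP-hard under randomized reductions, even with $M=1$ and no constraint.
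\end{abstract}

\section{Introduction}
A speech or handwriting recognizer trained by CTC returns a matrix of label probabilities. Many label sequences, called paths, stand for the same word, and the network is trained on the sum of their probabilities. The natural decoding problem is therefore to find the word with the greatest sum. Graves et al.\ \cite{gr06} remarked that they knew no general tractable algorithm for it. In practice one takes the best path or runs a beam search \cite{gj14}.

Strau\ss, Leifert, Gr\"uning and Labahn \cite{strauss} showed how to decode efficiently when the feasible words are described by a regular expression. Under two conditions on the network output, two prefixes and three labels per arc suffice. Their decoder maximizes the probability of a single path, on the grounds that one path usually dominates. They close with two obstacles to using the word probability: no path can be left out of a sum, and the automaton would have to be made unambiguous.

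This article overcomes both obstacles under a condition on the word sought. A \emph{splice} of a word omits or doubles one stretch of consecutive characters. We require that splicing $\Delta$ characters lowers the probability by a factor of order $\Delta^c$. This is a mild demand: a recognizer which objects to every missing or surplus character imposes an exponential factor. The condition does not mention alignments. Nevertheless, for $c>1/2$ it forces them to concentrate around one curve (Theorem \ref{theo:local}), which is a rigorous substitute for the dominant path.

Two decoders follow. The first is exact if the optimum satisfies the condition and has few near ties. The number of prefixes it keeps per state then does not grow with the length of the text (Theorem \ref{theo:exact}). The second allows any number of near ties and bounds its loss per edit (Theorem \ref{theo:edit}). Both work directly on a nondeterministic automaton. For $c<1/2$, on the other hand, exact decoding is NP-hard under randomized reductions when the alphabet is part of the input (Theorem \ref{theo:hard}).

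The most probable string problem has mainly been studied for general probabilistic automata and hidden Markov models, where it is NP-hard \cite{ch00,lp02}. Those reductions use parallel branches of the model to test one string in several ways. We borrow this idea, but a CTC matrix has no such branches, and we have to build them from alignments. De la Higuera and Oncina \cite{ho13} find the optimum in time polynomial in the inverse of its probability. Jansche and Gutkin \cite{jg19} search for the CTC optimum by sampling, which likewise needs this probability to be large. Gorman and Allauzen \cite{ga22} combine $A^*$-search with determinization on the fly, without a polynomial bound.

Closest to our first decoder is the approximation scheme of de Campos \cite{dc10} for marginal MAP in Bayesian networks, from which we take the idea of identifying similar vectors of probabilities. It needs hidden variables with boundedly many values, whereas a CTC alignment has of order $T$ values per position. Restricting attention to instances with a clear optimum goes back to Bilu and Linial \cite{bl12} and was applied to MAP inference in \cite{lsv18}. The improvement loop of our second decoder resembles the certified algorithms of \cite{mm20}. Recently, Liu and Li \cite{ll26} certified keyword and finite-lexicon decisions after pruning CTC frames, and Yang et al.\ \cite{yang26} measured how much probability is lost by pruning alignments.

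Unlike the bounds for exact search above, ours do not depend on the probability of the optimum, which may be exponentially small even if every character is recognized with high confidence. Our main tool is the exchange of tails between two paths, known from Lindstr\"om \cite{li73} and Gessel and Viennot \cite{gv85}. It applies because CTC treats the positions as independent.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:firm} introduces firm words and describes their alignments. The decoders are given in Section \ref{sec:decoders} and the hardness result in Section \ref{sec:hard}. All proofs are collected in the Appendix.

\section{Paths, words and decoding}\label{sec:setting}
We largely use the notation of \cite{strauss}. Let $\Sigma$ be the alphabet and $\Sigma'=\Sigma\cup\{\star\}$, where $\star$ is the blank. The network output is a matrix $\sq Y=(y_{t,l})$ of nonnegative rationals, indexed by \emph{positions} $1\le t\le T$ and \emph{labels} $l\in\Sigma'$, with $\sum_l y_{t,l}=1$. The map $\F$ \emph{collapses} a label sequence by merging consecutive equal labels and then deleting blanks. For a path $\sq\pi\in(\Sigma')^T$ and a word $\sq z\in\Sigma^*$,
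\[
\p(\sq\pi)=\prod_{t=1}^T y_{t,\pi_t},\qquad \p(\sq z)=\sum_{\sq\pi\in\F^{-1}(\sq z)}\p(\sq\pi).
\]
We write $\sq z_{\le j}$ and $\sq z_{>j}$ for the first $j$ characters and the rest, and $d(\cdot,\cdot)$ for the edit distance. A \emph{factor} of a word is a stretch of consecutive characters.

\subsection{Alignments}
Let $\sq z$ have length $n$ and $\p(\sq z)>0$. Its \emph{alignments} are the paths collapsing to it. They carry the distribution $\mu(\sq\pi)=\p(\sq\pi)/\p(\sq z)$.

The extended word $\overline{\sq z}=\star z_1\star\dots\star z_n\star$ has \emph{cells} $1,\dots,2n+1$. Alignments correspond to sequences of cells $1=I_0\le I_1\le\dots\le I_T\in\{2n,2n+1\}$, through $\pi_t=\overline z_{I_t}$. Steps of size $0$ and $1$ are always allowed. A step of size $2$ is allowed only between two different characters. The number of characters read up to position $t$ is $J_t=\lfloor I_t/2\rfloor$.

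The forward variable $\alpha^{\sq z}_i(t)$ is the total probability of the label sequences of length $t$ which collapse to $\sq z_{\le\lfloor i/2\rfloor}$ and end in $\overline z_i$. It is defined for every word and is computed by the usual recursion \cite{gr06}. A label sequence $\sq\tau$ is a \emph{continuation} of cell $i$ if
\[
\F(\overline z_i\sq\tau)=\F(\overline z_i)\,\sq z_{>\lfloor i/2\rfloor}.
\]
Let $\beta_i(t)$ be the total probability of the continuations of $i$ on the positions $t+1,\dots,T$. Then
\begin{equation}\label{eq:fb}
\alpha_i^{\sq z}(t)\,\beta_i(t)=\mu(I_t=i)\p(\sq z).
\end{equation}

\subsection{Decoding}
A regular expression can be converted in polynomial time into a nondeterministic automaton $N=(Q,\Sigma,\delta,q_0,F)$ without empty transitions. Let $|N|$ be the number of its states and labeled transitions. The accepted words are called \emph{feasible}, and we assume that one of them has positive probability. We look for a feasible word $\sq z^*$ maximizing $\p(\sq z)$. The automaton may be ambiguous and may contain arbitrary cycles.

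\section{Firm words and their alignments}\label{sec:firm}
\begin{defi}[splice, firm word]
Let $\sq z$ have length $n$. Its \emph{splices} are the words $\sq z^{i,j}=\sq z_{\le i}\,\sq z_{>j}$ with $0\le i,j\le n$. For $c>0$ and $C\ge1$, we call $\sq z$ \emph{$(c,C)$-firm} if $\p(\sq z)>0$ and
\[
\p(\sq z^{i,j})\le C\,(1+|i-j|)^{-c}\p(\sq z)\qquad\text{for all }i,j.
\]
\end{defi}
A splice omits a factor if $i<j$ and doubles one if $i>j$. The condition covers all splices, feasible or not. For a given word it can be checked in polynomial time.

\begin{ex}
Suppose that $\p(\sq z')\le e^{-\gamma d(\sq z,\sq z')}\p(\sq z)$ for all words $\sq z'$ and some $\gamma>0$. Since $d(\sq z,\sq z^{i,j})=|i-j|$, the word $\sq z$ is firm for every $c$, with $C$ depending only on $c$ and $\gamma$.

For a concrete matrix, take two positions with $y_{t,\mathtt a}=0.4$ and $y_{t,\star}=0.6$, then one with $y_{t,\mathtt b}=1$, and repeat this block $k$ times. The most likely word is $(\mathtt{ab})^k$. It is $(c,2^c)$-firm, since a splice of two or more characters changes the number of $\mathtt b$'s. Its probability $0.64^k$ is exponentially small. The best path yields $\mathtt b^k$, whose probability is only $0.36^k$. Thus firmness implies neither a likely optimum nor a correct best path.
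\end{ex}

Let $m_t=\min\{j:\mu(J_t\le j)\ge1/2\}$ be the median of $J_t$. Since $J_t-J_{t-1}\in\{0,1\}$, the median moves from $m_0=0$ to $m_T=n$ in steps of $0$ or $1$.

\begin{theo}\label{theo:local}
Let $\sq z$ be $(c,C)$-firm with $c>1/2$. For every position $t$ and every integer $w\ge1$,
\[
\mu\big(|J_t-m_t|>w\big)\le\eta(w):=36\,C^2\sum_{\Delta\ge w}\Delta^{-2c}.
\]
\end{theo}

The bound tends to zero with $w$ and is independent of $T$ and $\Sigma$. The proof is given in the Appendix, but the origin of the exponent is easy to describe. If two alignments are $\Delta$ characters apart, exchanging their tails produces one omission and one doubling. Each costs a factor $\Delta^{-c}$, and $\Delta^{-2c}$ is summable exactly for $c>1/2$.

\section{Efficient decoding of word probabilities}\label{sec:decoders}
\subsection{Exact decoding by recombination}
The first decoder has integer parameters $w$, $K$ and $M$. A \emph{hypothesis} is a pair $(\sq u,q)$ of a word and a state $q\in\delta(q_0,\sq u)$. At position $t$, its \emph{window} $\sq a$ is the vector of the $\alpha_i^{\sq u}(t)$ for the last $4w+2$ cells of $\overline{\sq u}$, padded with zeros if $\sq u$ is short. Its \emph{score} $s$ is the greatest entry of $\sq a$. If $s>0$, its \emph{signature} consists of
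\begin{enumerate}
\item the state $q$,
\item the last $2w+1$ characters of $\sq u$, or all of $\sq u$ if it is shorter,
\item the rounded vector $\lfloor K\sq a/s\rfloor$.
\end{enumerate}
Algorithm \ref{alg:rec} lets only hypotheses with the same signature compete. The forward variables themselves are kept exactly. Rounding merely decides which hypotheses are compared.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{network output $\sq Y$, automaton $N$, parameters $w,K,M$}
\Output{list of feasible words with their probabilities}
$H_0\leftarrow$ all hypotheses $(\sq u,q)$ with $|\sq u|\le w$\;
\For{$t\leftarrow1$ \KwTo $T$}{
$H_t\leftarrow H_{t-1}\cup\{(\sq ub,q'):(\sq u,q)\in H_{t-1},\ b\in\Sigma,\ q'\in\delta(q,b)\}$\;
compute the windows at position $t$ and delete hypotheses of score $0$\;
for each signature, keep only the $M$ hypotheses of greatest score\;
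}
\Return all $(\sq u,\p(\sq u))$ with $(\sq u,q)\in H_T$ and $q\in F$\;
\caption{RecombinationDecoder}\label{alg:rec}
\end{algorithm}

\begin{theo}\label{theo:exact}
Fix $c>1/2$, $C\ge1$ and $0<\varepsilon<1$. Choose $w$ with $\eta(w)\le\varepsilon/2$ and $K\ge6C(4w+2)/\varepsilon$. Then the list returned by Algorithm \ref{alg:rec} contains every feasible word $\sq z$ such that
\begin{enumerate}
\item $\sq z$ is $(c,C)$-firm, and
\item at most $M$ feasible words, including $\sq z$, have probability at least $(1-\varepsilon)\p(\sq z)$.
\end{enumerate}
In particular, the best word of the list is optimal whenever $\sq z^*$ satisfies both conditions. On every input, the algorithm uses
\[
O\big(M\,|\Sigma|^{2w+1}\,|N|\,T^2\big)
\]
operations on numbers of polynomial length. The constant depends only on $w$ and $K$.
\end{theo}

\begin{rem}
The forward recursion for a single word of length proportional to $T$ already takes of order $T^2$ operations. For a fixed expression and fixed $M$, finding the optimum thus costs only a constant times as much as evaluating such a word. Ambiguity does no harm, because probabilities are attached to words and are never summed over runs of the automaton.
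\end{rem}

\subsection{Many near ties}
A long text may contain many independent close decisions, and then $M$ is exponentially large. The second decoder needs no bound on $M$. It repeatedly rebuilds its current word $\sq x$ from large pieces.

An \emph{item} is a factor of $\sq x$ or a single character. A \emph{piece} is a concatenation of at most $k$ items. There are polynomially many pieces for fixed $k$.

We define an acyclic graph $\mathcal G_k(\sq x)$. Its nodes are a source $(0,q_0,\star)$, the triples $(t,q,l)$ with $0<t<T$, $q\in Q$, $l\in\Sigma'$, and a sink. For $t<t'$ and each piece $\sq v$ with $q'\in\delta(q,\sq v)$, an edge labeled $\sq v$ leads from $(t,q,l)$ to $(t',q',l')$. Its weight is the total probability of the label sequences $\sq\tau$ on the positions $t+1,\dots,t'$ which end in $l'$ and satisfy $\F(l\sq\tau)=\F(l)\sq v$. Edges into the sink are defined in the same way, with $t'=T$, $q'\in F$ and an arbitrary last label.

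The weights are obtained by the forward recursion. Every route from source to sink spells a feasible word, whose probability is at least the product of the weights on the route.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{network output $\sq Y$, automaton $N$, parameters $k,\varepsilon$}
\Output{feasible word}
$\sq x'\leftarrow$ word of the most likely feasible path\;
\Repeat{$\p(\sq x')\le(1+\varepsilon/2)\p(\sq x)$}{
$\sq x\leftarrow\sq x'$\;
$\sq x'\leftarrow$ word of a route with greatest weight product in $\mathcal G_k(\sq x)$\;
}
\Return $\sq x$\;
\caption{RebuildingDecoder}\label{alg:reb}
\end{algorithm}

\begin{theo}\label{theo:edit}
Fix $c>1/2$, $C\ge1$ and a rational $\varepsilon>0$. There is a $k=k(c,C,\varepsilon)$ such that, for every $\sq Y$ and $N$, Algorithm \ref{alg:reb} runs in polynomial time and returns a feasible word $\sq x$ with
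\[
\p(\sq x)\ge e^{-\varepsilon\,d(\sq x,\sq z)}\p(\sq z)\qquad\text{for every feasible $(c,C)$-firm word }\sq z.
\]
\end{theo}

\begin{rem}
The word $\sq z$ need not be optimal. Suppose that the ground truth is feasible and firm, and that it beats every feasible word at distance $d>d_0$ by a factor greater than $e^{\varepsilon d}$. Then the decoder makes at most $d_0$ character errors, whatever happens among the closer words.
\end{rem}

\section{Hardness below the exponent $1/2$}\label{sec:hard}
The requirement $c>1/2$ comes from a convergent series, so it might seem to be an artifact of the method. The next theorem shows that it belongs to the problem.

\begin{theo}\label{theo:hard}
Let $0<c<1/2$. There are constants $C\ge1$ and $0<\varepsilon<1$ with the following property. Consider the matrices $\sq Y$ with positive entries, over an alphabet given in the input, whose most likely word $\sq z^*\in\Sigma^*$ satisfies:
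\begin{enumerate}
\item $\sq z^*$ is $(c,C)$-firm, and
\item every other word has probability less than $(1-\varepsilon)\p(\sq z^*)$.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $\sq z^*$ with probability at least $1/2$ for all these matrices.
\end{theo}

These are exactly the conditions of Theorem \ref{theo:exact} for $M=1$ and the expression \texttt{.*}. In the proof, one alignment branches into $D$ equally likely alignments. Each of them reads the same part of the word at a different place of the matrix and applies its own test to it. Their delays are, up to scaling and translation, square numbers. Hence they spread over about $D^2$ characters, while each difference of delays occurs only $D^{o(1)}$ times. A splice of length about $D^2$ therefore keeps only a fraction $D^{-1+o(1)}$ of the alignments. The same matrices show, without any complexity assumption, that the concentration of Theorem \ref{theo:local} fails for $c<1/2$.

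\section{Conclusion}
We have shown that a polynomial penalty on splices, with exponent above $1/2$, concentrates the alignments of a word. For such words, the word probability can be used under any regular expression without making the automaton unambiguous. The result is exact if there are few near ties, and it comes with a guarantee per edit otherwise. Below the exponent $1/2$, exact decoding over input alphabets is NP-hard under randomized reductions, even without near ties.

The results are theoretical. The constants are large, and we have not measured firmness on trained networks. The decoders also do not certify that the unknown optimum is firm. Two questions remain open: the case $c=1/2$, and whether a smaller exponent suffices for a fixed alphabet.

\section*{Appendix}
\begin{lem}\label{lem:glue}
Let $\sq z$ be $(c,C)$-firm. Let $G(j,j')$ be the set of paths $\sq\rho\sq\tau$ in which $\sq\rho$, of any length, collapses to $\sq z_{\le j}$ and $\sq\tau$ is a continuation of a cell $i$ with $\lfloor i/2\rfloor=j'$. Then
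\[
\p(G(j,j'))\le3C\max\{1,|j-j'|\}^{-c}\p(\sq z).
\]
\end{lem}
\begin{proof}
We have $\F(\sq\tau)=\sq z_{>j'-1}$ if $\tau_1=\overline z_i\ne\star$, and $\F(\sq\tau)=\sq z_{>j'}$ otherwise. The word $\F(\sq\rho\sq\tau)$ equals $\F(\sq\rho)\F(\sq\tau)$, except that the first character of $\F(\sq\tau)$ may be lost by merging. So every path in $G(j,j')$ collapses to one of the splices $\sq z^{j,k}$ with $|k-j'|\le1$. For these, $1+|j-k|\ge\max\{1,|j-j'|\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:local}]
Draw $\sq\pi$ and $\sq\pi'$ independently from $\mu$. Fix $1\le j\le n$, and let $t_j$ be the first position with $J_{t_j}(\sq\pi)=j$. We claim that for $j'\ne j$,
\begin{equation}\label{eq:switch}
\Pr\big[J_{t_j}(\sq\pi')=j'\big]\le9C^2|j-j'|^{-2c}.
\end{equation}
Map each pair in this event to
\[
\big(\sq\pi_{\le t_j}\sq\pi'_{>t_j},\ \sq\pi'_{\le t_j}\sq\pi_{>t_j}\big)\in G(j,j')\times G(j',j).
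\]
The product of the two path probabilities is unchanged. The map is injective: $t_j$ is the length of the shortest prefix of the first new path which collapses to $j$ characters, so the exchange can be undone. The probability in \eqref{eq:switch} is therefore at most $\p(G(j,j'))\p(G(j',j))/\p(\sq z)^2$, and Lemma \ref{lem:glue} proves the claim.

Now fix $t$ and put $m=m_t$. Suppose that $J_t(\sq\pi)\le m$ and $J_t(\sq\pi')>m+w$. Then $m<n$ and $t_{m+1}>t$, so $J_{t_{m+1}}(\sq\pi')\ge(m+1)+w$. Since $\mu(J_t\le m)\ge1/2$, independence and \eqref{eq:switch} give
\[
\tfrac12\,\mu(J_t>m+w)\le9C^2\sum_{\Delta\ge w}\Delta^{-2c}.
\]
Likewise, suppose that $J_t(\sq\pi)\ge m$ and $J_t(\sq\pi')<m-w$. Then $m\ge1$ and $t_m\le t$, so $J_{t_m}(\sq\pi')<m-w$. Since $\mu(J_t\ge m)\ge1/2$, the lower tail satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Let $\sq z$ satisfy both conditions, and let $q_0,\dots,q_n$ be an accepting run on it. Put $f_t=\min\{n,m_t+w\}$. We show by induction that $h_t=(\sq z_{\le f_t},q_{f_t})\in H_t$. This holds for $t=0$, and for $t=T$ it is the assertion.

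Assume $h_{t-1}\in H_{t-1}$. As $f_t-f_{t-1}\in\{0,1\}$, the hypothesis $h_t$ is generated at position $t$. Let $\sq a$ be its window and $s$ its score. Below, $i$ runs over the cells of this window. They include all cells of $\overline{\sq z}$ with $|\lfloor i/2\rfloor-m_t|\le w$. By \eqref{eq:fb} and Theorem \ref{theo:local},
\begin{equation}\label{eq:mass}
\sum_i a_i\beta_i(t)\ge(1-\varepsilon/2)\p(\sq z).
\end{equation}
In particular $s>0$. Joining the label sequences counted by $s$ with the continuations of cell $i$, we get from Lemma \ref{lem:glue}
\begin{equation}\label{eq:beta}
s\,\beta_i(t)\le3C\p(\sq z).
\end{equation}

Suppose that $h_t$ is deleted. Then $M$ other hypotheses $(\sq u,q_{f_t})$ have the same signature and a score $s'\ge s$. Consider one of them, and index its window $\sq a'$ like $\sq a$. Equality of the rounded vectors gives
\[
a_i'\ge s\cdot\frac{a_i'}{s'}\ge a_i-\frac sK.
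\]
The words $\sq u$ and $\sq z_{\le f_t}$ share their last $2w+1$ characters. Corresponding cells thus have the same label and are followed by the same characters. Hence a sequence counted by $a'_i$, followed by a continuation of $i$, collapses to $\sq u\,\sq z_{>f_t}$. Different cells give different paths. With \eqref{eq:mass} and \eqref{eq:beta},
\[
\p(\sq u\,\sq z_{>f_t})\ge\sum_i a'_i\beta_i(t)\ge\Big(1-\frac\varepsilon2-\frac{3C(4w+2)}K\Big)\p(\sq z)\ge(1-\varepsilon)\p(\sq z).
\]
This word is feasible, because $\sq u$ reaches $q_{f_t}$. We obtain $M$ such words, different from each other and from $\sq z$. This contradicts the second condition.

It remains to count operations. There are at most $S=(|\Sigma|+1)^{2w+1}(K+1)^{4w+2}$ signatures per state, so at most $MS|N|$ hypotheses are generated per position. With each word we store its forward variables at the current position, and those of its last two cells at all earlier positions. Advancing by one position and appending a character then take $O(T+w)$ operations each. Duplicates are detected in a trie. Every forward variable is an integer multiple of the inverse of the product of all denominators in $\sq Y$, so its length is polynomial.
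\end{proof}

Theorem \ref{theo:local} concerns one position at a time. For Theorem \ref{theo:edit} we need to fix the alignment at many positions at once, at a constant cost for each.

\begin{lem}\label{lem:pin}
Let $\sq z$ be $(c,C)$-firm with $c>1/2$. Choose $w$ with $\eta(w)\le1/4$ and put $\kappa=(16w+8)^{-4}$. For any positions $0<t_1<\dots<t_p<T$, there are cells $e_1,\dots,e_p$ with $|\lfloor e_i/2\rfloor-m_{t_i}|\le w$ and
\[
\mu(I_{t_1}=e_1,\dots,I_{t_p}=e_p)\ge\kappa^p.
\]
\end{lem}
\begin{proof}
The pointwise maximum and minimum of two cell sequences are again cell sequences. Indeed, two of them can pass each other in one step only if one jumps from $i$ to $i+2$ while the other stays at $i+1$. In that case the maximum and the minimum both make a step of size $1$. So the alignments form a distributive lattice, and $\mu(I)\mu(I')=\mu(I\vee I')\mu(I\wedge I')$. For such a measure, the four functions theorem \cite{ad78} states that
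\[
\mu(A)\mu(B)\le\mu(A\vee B)\,\mu(A\wedge B)
\]
for all sets $A,B$, where $A\vee B$ and $A\wedge B$ are the sets of pairwise joins and meets. In particular, each of these two sets has measure at least $\mu(A)\mu(B)$.

Put $t_0=0$. For $\xi\in(1/4,3/4)$ let $e_i(\xi)=\min\{e:\mu(I_{t_i}\le e)\ge\xi\}$. By Theorem \ref{theo:local}, this is one of the at most $4w+2$ cells $e$ with $|\lfloor e/2\rfloor-m_{t_i}|\le w$. By monotonicity in $\xi$, the pair $(e_{i-1}(\xi),e_i(\xi))$ takes at most $8w+4$ values, each on an interval. Let $\ell_i(\xi)$ be the length of the interval containing $\xi$. By Jensen's inequality, the mean of $\ln(1/\ell_i(\xi))$ over $(1/4,3/4)$ is at most $\ln(16w+8)$. Hence we can fix $\xi$ with $\prod_i\ell_i(\xi)\ge(16w+8)^{-p}$.

Fix $i$ and abbreviate $U=I_{t_{i-1}}$, $V=I_{t_i}$, $x=e_{i-1}(\xi)$, $y=e_i(\xi)$ and $\ell=\ell_i(\xi)$. For all $\xi_1<\xi_2$ in the interval, $\mu(U\le x)$ and $\mu(V\le y)$ are at least $\xi_2$, while $\mu(U<x)$ and $\mu(V<y)$ are less than $\xi_1$. Thus each of the events
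\[
\{U=x\},\quad\{U\le x,V\ge y\},\quad\{V=y\},\quad\{U\ge x,V\le y\}
\]
has measure at least $\ell$. The join of the first two gives $\mu(U=x,V\ge y)\ge\ell^2$. The join of the last two gives $\mu(U\ge x,V=y)\ge\ell^2$. The meet of these two events gives $\mu(U=x,V=y)\ge\ell^4$, and so $\mu(V=y\mid U=x)\ge\ell^4$. Since $(I_t)$ is a Markov chain under $\mu$, multiplying over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:edit}]
Take $w$ and $\kappa$ from Lemma \ref{lem:pin}. Put $k_0=\lceil4\ln(1/\kappa)/\varepsilon\rceil$ and $k=k_0+2w$.

The initial word is found by the Viterbi algorithm on the triples $(t,q,l)$. Its probability is at least $|\Sigma'|^{-T}\p(\sq z^*)$. So there are $O(T\ln|\Sigma'|)$ iterations, each of which searches an acyclic graph of polynomial size.

Let $\sq x$ be the output and $\sq z$ a feasible firm word with $d=d(\sq x,\sq z)\ge1$. An optimal sequence of edits writes $\sq z$ as a concatenation of at most $2d+1$ nonempty items. Mark the end of every $k_0$-th item, but not the end of $\sq z$. This gives indices $0<j_1<\dots<j_p<|\sq z|$ with $p\le2d/k_0$. Choose $t_i$ with $m_{t_i}=j_i$. Then $0<t_1<\dots<t_p<T$, and Lemma \ref{lem:pin} provides cells $e_1\le\dots\le e_p$.

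Cut $\sq z$ at the indices $\lfloor e_i/2\rfloor$. Each cut is within $w$ characters of its mark, so every part consists of at most $k$ items. If $q_0,q_1,\dots$ is an accepting run on $\sq z$, these parts label a route of $\mathcal G_k(\sq x)$ through the nodes $(t_i,q_{\lfloor e_i/2\rfloor},\overline z_{e_i})$. Its weight product is
\[
\mu(I_{t_1}=e_1,\dots,I_{t_p}=e_p)\p(\sq z)\ge\kappa^{2d/k_0}\p(\sq z)\ge e^{-\varepsilon d/2}\p(\sq z).
\]
The word $\sq x'$ of the last iteration has at least this probability. By the stopping rule, $\p(\sq x)\ge e^{-\varepsilon/2}\p(\sq x')\ge e^{-\varepsilon d}\p(\sq z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:hard}]
By Valiant and Vazirani \cite{vv86}, $\mathrm{NP}=\mathrm{RP}$ follows if a randomized polynomial-time algorithm finds, with constant probability, the satisfying input of every Boolean circuit which has exactly one. Let such a circuit, made of NAND gates, be given. Put $\theta=1/2-c$. All implied constants depend only on $c$.

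\medskip\noindent\textbf{Step 1: Schemes.}
A \emph{scheme} is a list of \emph{columns}. Each column contains a set of characters and is either \emph{mandatory} or \emph{optional}, and no two optional columns are adjacent. An \emph{embedding} of a word places its characters, in order, into distinct columns containing them, and uses every mandatory column. Let $E(\sq z)$ be the number of embeddings of $\sq z$.

We turn each column into two positions of a matrix. The first is uniform on the characters of the column, together with $\star$ if the column is optional. The second emits $\star$ surely. Then $\p(\sq z)=E(\sq z)/Z$, where $Z$ is the number of paths of positive probability. So it suffices to construct a scheme.

\medskip\noindent\textbf{Step 2: Tests.}
We express the circuit by equations in $0/1$ variables. The equations $\xi+\bar\xi=1$ and $\bar\xi+\xi'=1$ make $\xi'$ a copy of $\xi$. By chaining them, we give every use of a value its own copy. For a gate, take copies $\xi,\xi'$ of its inputs, two copies $\zeta,\zeta'$ of its output and a new variable $\zeta_0$, and require
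\[
\xi+\xi'+\zeta+\zeta'+\zeta_0=3.
\]
This forces $\zeta=\mathrm{NAND}(\xi,\xi')$ and determines $\zeta_0$. Finally, we require a copy of the output of the circuit to equal $1$. The system has a unique solution. Call its variables $x_1,\dots,x_\nu$. Each equation has at most five variables, and each variable lies in at most three equations. So the equations can be colored with $11$ colors such that equations of one color share no variable.

Put $B=3\nu$ and introduce \emph{test characters} $p_1,\dots,p_B,o_1,\dots,o_\nu$. Encode an assignment $\sq x$ by the word $\sq v(\sq x)$, obtained from $p_1\dots p_B$ by inserting $o_b$ after $p_b$ whenever $x_b=1$. A \emph{test} is a scheme of $B$ mandatory columns, each followed by an optional one, in which no character occurs in both kinds of columns. A word \emph{passes} a test if it has an embedding. We use two kinds of tests.

In the \emph{format test}, the $b$th mandatory column is $\{p_b\}$. The $b$th optional column is $\{o_b\}$ for $b\le\nu$ and empty otherwise. Exactly the words $\sq v(\sq x)$ pass.

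For a random \emph{sum test}, pick a color uniformly and add up a uniformly random subset of its equations. The result has the form $\sum_{b\in U}x_b=h$ with $0\le h\le\nu$. Every optional column contains the $o_b$ with $b\notin U$ and the $h$ characters $p_{\nu+2},p_{\nu+4},\dots,p_{\nu+2h}$. Every mandatory column contains all other test characters. The word $\sq v(\sq x)$ starts with a mandatory character and has no two adjacent optional ones. So it passes if and only if it has $B$ mandatory characters, that is, if and only if $\sum_{b\in U}x_b=h$. A non-solution fails with probability at least $1/22$.

Let $D=2^L$ be polynomially bounded, larger than a suitable constant, and such that $D\ge352(\nu+1)$ and $D^\theta\ge B$. Take $D/2$ format tests and $D/2$ independent sum tests. By Chernoff's bound, a given non-solution fails fewer than $D/88$ of them with probability at most $e^{-D/352}$. By a union bound, the following holds with probability at least $1/2$, and we assume it from now on.
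\begin{enumerate}
\item[(T1)] The encoding $\sq v^*$ of the solution passes all $D$ tests. Every other word fails at least $D/88$ of them.
\end{enumerate}
For each test, any two adjacent characters of $\sq v^*$ include a mandatory one. Omitting or doubling such a factor changes the number of mandatory characters. Hence:
\begin{enumerate}
\item[(T2)] A splice of $\sq v^*$ with $|i-j|\ge2$ passes no test.
\end{enumerate}

\medskip\noindent\textbf{Step 3: Tracks.}
We define $D$ \emph{tracks} $s=D,\dots,2D-1$ and assign one test to each. Track $s$ has a \emph{lag} $\lambda_s(k)$ at \emph{stage} $k$, with $\lambda_s(0)=0$. In \emph{move} $k$, which leads from stage $k-1$ to stage $k$, some tracks \emph{skip}. Their lag grows by one, while the other lags stay the same.

Put $a_i=2i^2$. The first half of the moves consists of rounds $\ell=0,\dots,L-1$. In round $\ell$, track $s$ belongs to the \emph{class} $\lfloor s/2^{L-\ell-1}\rfloor\in[2^{\ell+1},2^{\ell+2})$. Class $i$ starts the round with lag $a_{\lfloor i/2\rfloor}-a_{2^\ell}$.
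\begin{itemize}
\item In the first two moves of the round, exactly the odd classes skip.
\item Then, for $i=2^{\ell+1}+1,\dots,2^{\ell+2}-1$ in turn, exactly the classes $\ge i$ skip until class $i$ has lag $a_i-a_{2^{\ell+1}}$.
\end{itemize}
The second part is well defined, because after the first two moves the gap between the classes $i-1$ and $i$ is smaller than $a_i-a_{i-1}$. Track $D$ never skips in the first half, and track $2D-1$ always does. So this half has $R=a_{2D-1}-a_D\le8D^2$ moves.

In the second half, for $1\le k\le R$, a track skips in move $2R+1-k$ if and only if it does not skip in move $k$. Consequently,
\begin{equation}\label{eq:mirror}
\lambda_s(2R-k)=\lambda_s(k)+R-k\qquad(0\le k\le R).
\end{equation}
Let $S_k$ be the set of lags at stage $k$. We record three properties. By \eqref{eq:mirror}, they carry over to the mirrored stages.
\begin{enumerate}
\item[(L1)] The lag is nondecreasing in $s$. Each element of $S_k$ is shared by $D/|S_k|$ tracks, and $S_k$ has diameter at most $8|S_k|^2$. Adjacent stages group the tracks in the same way, or one of them halves each group of the other.
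\item[(L2)] In the first half, two lags differ by $1$ only after the first move of a round. The larger one then belongs to an odd class and the smaller one to an even class.
\item[(L3)] For $\Delta\ne0$, the number of pairs in $S_k$ with difference $\Delta$ is $O(|S_k|^\theta)$, apart from \emph{twins}. These are pairs of classes $2i,2i+1$ whose lags differ by at most $2$. The last stage of a round has no twins.
\end{enumerate}
The first two follow directly from the construction and $a_{i+1}-a_i\ge6$. For (L3), note that every stage has an index $i_0$ with the following property. For $i<i_0$, class $i$ has lag $a_i$ plus a constant. For $i\ge i_0$, it has lag $a_{\lfloor i/2\rfloor}$ plus a constant depending only on the parity of $i$. Thus a pair with difference $\Delta$ solves one of nine equations
\[
2(x-y)(x+y)=\Delta',
\]
and $x\ne y$ unless it is a pair of twins. Then $0<|\Delta'|=O(|S_k|^2)$. The claim follows because an integer $m\ge1$ has $O(m^{\theta/2})$ divisors.

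\medskip\noindent\textbf{Step 4: The scheme.}
Put $\Lambda=6R+2B$. Take columns numbered $1,\dots,(2R+1)\Lambda-1$. The columns $k\Lambda$ are optional and the others mandatory. The columns strictly between $k\Lambda$ and $(k+1)\Lambda$ belong to stage $k$. Track $s$ visits all numbered columns except the $k\Lambda$ for which it skips in move $k$. Every track skips $R$ times, so all visit the same number $n$ of columns. Let $\varphi_s(j)$ be the $j$th column visited by $s$, and put the \emph{number} $j$, as a character, into this column. Then $j\le\varphi_s(j)\le j+R$, and $\varphi_s(j)$ is nondecreasing in $s$. A column $g$ of stage $k$ contains the numbers $g-\lambda$ with $\lambda\in S_k$.

Put $j_0=R\Lambda+4R$ and $j_1=j_0+B+1$. For every track $s$ and $1\le b\le B$, replace the number $j_0+b$ in column $\varphi_s(j_0+b)$ by the characters of the $b$th mandatory column of the test of $s$. Directly after this column, insert the $b$th optional column of the test as an unnumbered column. All tests lie inside stage $R$. The lags there are distinct and differ by more than $4D>B+1$, so different tests neither overlap nor touch. Each track yields an embedding of
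\[
\sq z^*=1\ 2\ \dots\ j_0\ \ \sq v^*\ \ j_1\ \dots\ n .
\]

An optional column $k\Lambda$ with $k\le R$ shares no character with its left neighbor. Otherwise some track which does not skip in move $k$ would have $\lambda_s(k-1)-1\in S_{k-1}$. By (L2), it would be in an odd class in the second move of a round, where it does skip.

Every later optional column shares no character with its right neighbor. For inserted columns, this follows from the definition of a test. For the column $(2R+1-k)\Lambda$, a common character would, by \eqref{eq:mirror}, give a track which skips in move $k$ and has $\lambda_s(k-1)+1\in S_{k-1}$. By (L2), it would be in an even class in the second move of a round, where it does not skip.

\medskip\noindent\textbf{Step 5: Embeddings follow tracks.}
Let $\sq z$ be any word with $E(\sq z)>0$. Fix one embedding, and call the occurrence which it places in column $R\Lambda+2R$ the \emph{anchor}. The anchor is a number $j^*$ which occurs only in columns from $R\Lambda+R$ to $R\Lambda+3R$. These lie in stage $R$, before all tests. So every embedding of $\sq z$ places the anchor at $\varphi_s(j^*)$ for exactly one track $s$.

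Moving outward from the anchor, there are at most two candidate columns for the next character. By Step 4 they share no character. Hence $s$ determines the embedding. We say that $s$ \emph{carries} $\sq z$, so that $E(\sq z)$ is the number of carrying tracks. In particular, $E(\sq z)\le D=E(\sq z^*)$.

Call a pair of adjacent characters \emph{regular} if it has the form $(j,j+1)$, $(j_0,v)$, $(v,v')$ or $(v,j_1)$, where $v,v'$ are test characters. The \emph{core} of $\sq z$ is the maximal factor around the anchor in which all adjacent pairs are regular.

Let $s$ carry $\sq z$. We claim that its embedding places each number $j$ of the core at $\varphi_s(j)$, and each test character of the core in the test of $s$. For consecutive numbers, the next column of the track is a candidate containing the required number, so it is the one used. A test character following $j_0$ enters the test of $s$. A run of test characters cannot leave this test, since the next mandatory column contains only numbers. The number $j_1$ occurs in no column of the test, so it must be placed in that next column, which is $\varphi_s(j_1)$. This proves the claim. It also shows that the run passes the test of $s$ if the core contains $j_1$.

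\medskip\noindent\textbf{Step 6: Counting the carrying tracks.}
We distinguish three cases.

\emph{Case 1: The core is all of $\sq z$.} The first column contains only $1$ and the last only $n$. So $\sq z$ arises from $\sq z^*$ by replacing $\sq v^*$ with a word $\sq v$ of test characters, and $E(\sq z)$ is at most the number of tests passed by $\sq v$.

\emph{Case 2: The core ends at an irregular pair of a number $j$ and a test character.} In an embedding, the test character lies in the test of a track with some lag $\lambda\in S_R$. The number lies in a column $j+\lambda'$ with $\lambda'\in S_R$. If the number comes first, then $j+\lambda'-\lambda\in[j_0,j_1-1]$, and otherwise $j+\lambda'-\lambda\in[j_0+1,j_1]$. The numbers strictly between $j_0$ and $j_1$ have been removed, so $\lambda=\lambda'$ would make the pair regular. Thus $\lambda-\lambda'$ takes one of at most $B+1$ nonzero values. By Step 5, the carrying track has lag $\lambda$ or $\lambda'$. Now (L3) gives
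\begin{equation}\label{eq:case2}
E(\sq z)=O(BD^\theta)=O(D^{1-2c}),\qquad\text{and moreover}\quad|j-j_0|=O(D^2).
\end{equation}

\emph{Case 3: The core ends at a pair of numbers $(j,j')$ with $\Delta=j'-j-1\ne0$.} Let $e$ be the member of the pair which belongs to the core. All numbered columns from $e-2$ to $e+R+2$ lie in two adjacent stages or in the optional column between them. Let $\sigma$ be the size of the smaller of their two lag sets. By (L1), each value of $\varphi_s(e)$ is shared by at least $D/(2\sigma)$ and at most $D/\sigma$ tracks. Also $|\Delta|=O(\sigma^2)$, because $j$ and $j'$ occur in columns whose numbers differ by at most $2$.

Apart from three values of $\varphi_s(e)$ at or beside the optional column, a carrying track places $j$ and $j'$ in consecutive numbered columns $g,g+1$ of one stage. Then $g-j$ and $g+1-j'$ are lags of this stage with difference $\Delta$, and the one belonging to $e$ is the lag of $s$. We apply (L3). Twins matter only for $|\Delta|\le2$. They occur in at most one round among the two stages, and the parity of the class of $s$ is then prescribed. So they account for at most half of the tracks. Hence
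\begin{equation}\label{eq:case3}
\frac{E(\sq z)}D\le O(\sigma^{\theta-1})+\begin{cases}1/2&\text{if }|\Delta|\le2,\\0&\text{otherwise.}\end{cases}
\end{equation}

For small $\sigma$ we use the two extreme tracks. A number $i$ occurs only in columns from $\varphi_D(i)$ to $\varphi_{2D-1}(i)$.
\begin{itemize}
\item Let the pair be at the left end of the core. If $j'$ is placed at $\varphi_D(j')$, then $j\le j'-1$. If it is placed at $\varphi_{2D-1}(j')$, then $j\ge j'-1$. Indeed, track $2D-1$ skips throughout the first half, so the preceding mandatory column is $\varphi_{2D-1}(j'-1)$.
\item Let the pair be at the right end. If $j$ is placed at $\varphi_{2D-1}(j)$, then $j'\ge j+1$. If it is placed at $\varphi_D(j)$, then $j'\le j+1$. Indeed, track $D$ skips throughout the second half, so the following mandatory column is $\varphi_D(j+1)$.
\end{itemize}
Since $\Delta\ne0$, one of the two columns is impossible for $e$, and no track with this value of $\varphi_s(e)$ carries $\sq z$. Therefore
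\begin{equation}\label{eq:small}
E(\sq z)\le\Big(1-\frac1{2\sigma}\Big)D.
\end{equation}

\medskip\noindent\textbf{Step 7: The two conditions.}
Let $\sq z\ne\sq z^*$. In Case 1 we use (T1), and in Case 2 we use \eqref{eq:case2}. In Case 3, \eqref{eq:case3} gives $E(\sq z)\le3D/4$ once $\sigma$ exceeds a constant, and \eqref{eq:small} covers the remaining $\sigma$. Altogether, $E(\sq z)\le(1-\gamma)D$ for a constant $\gamma>0$.

Now let $\sq z$ be a splice of $\sq z^*$ which omits or doubles $\omega$ characters. We show that
\begin{equation}\label{eq:firm}
E(\sq z)=O\big((1+\omega)^{-c}D\big).
\end{equation}
We may assume $\omega>4$ and $E(\sq z)>0$. Then $\sq z$ starts with $1$ and ends with $n$, so both parts of the splice are nonempty. Only the pair at their junction can be irregular. If it were regular, $\sq z$ would arise by splicing $\sq v^*$, and Case 1 with (T2) would give $E(\sq z)=0$. So the core ends at the junction.

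In Case 2 we have $\omega=O(D^2)$, and \eqref{eq:case2} gives \eqref{eq:firm}. In Case 3 we have $\omega=|\Delta|$ if both numbers lie on the same side of $\sq v^*$. Otherwise $|\Delta|\ge B$ and $\omega=|\Delta|+|\sq v^*|-B\le2|\Delta|$. In either situation, $|\Delta|>2$ and $\omega=O(\sigma^2)$. Since $(1-\theta)/2\ge c$, \eqref{eq:case3} gives \eqref{eq:firm}.

Finally, we make all entries positive by mixing each row of the matrix with the uniform distribution on $\Sigma'$, with weight $1/(T^2Z)$. This changes each $Z\p(\sq z)$ by at most $1/T$. Since $\omega\le T$ and $D$ is large, both conditions of the theorem hold with $\varepsilon=\gamma/2$ and a constant $C$. The matrix has polynomial size, and the satisfying input of the circuit can be read from $\sq z^*$.
\end{proof}

\end{document}
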